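\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prn}[thm]{Proposition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\bm{1}}
\newcommand{\RMSE}{\mathrm{RMSE}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{On Combining Least Squares with an Adaptive Estimator:\\
Negentropy Sets the Price of Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Judge and Mittelhammer~(2004) and Nkurunziza~(2015) ask how least squares should be combined with a competing estimator in order to lower its quadratic risk. We find the exact exponential price of a first-order improvement. The setting is the linear model with an intercept, a fixed number of bounded nondegenerate regressors, and $n$ i.i.d.\ errors whose law $F$ is unknown and has finite variance. Let $D(F)$ be the Kullback--Leibler divergence of $F$ from the normal law with the same mean and variance. Suppose that the risk for the slopes may be at most $1+e^{-na}$ times that of least squares, for all coefficients and all error laws. If $D(F)<a$, no estimator has an asymptotic gain under $F$ that is uniform in the coefficients. In contrast, a single exactly unbiased estimator meets the constraint and attains the information bound under every $F$ with $D(F)>a$. The same quantity governs the case where no excess risk is allowed. Given at least three suspected linear restrictions, one Stein-type combination dominates least squares under all error laws once $n$ is large, and it is efficient within distance $e^{nb}$ of the restrictions whenever $b<D(F)/2$. If $b>D(F)/2$, no dominating estimator has a uniform asymptotic gain on that region. The main tool is a risk inequality for cross-fitted preliminary tests.
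\end{abstract}

\section{Introduction and statistical model}\label{sec:intro}
\subsection{Introduction}
The least squares (LS) estimator of the slopes of a linear regression is the best equivariant estimator when the errors are normal. Under any other error law with finite variance, it is asymptotically inefficient. A practitioner who does not know the error law would therefore like to combine LS with a competing estimator, so as to collect the gain when there is one and to lose nothing otherwise.

One approach is Stein-type combination. It was developed by Green and Strawderman~(1991) and Kim and White~(2001), and Judge and Mittelhammer~(2004) put it in a semiparametric framework. Nkurunziza~(2015) studies a class of such combinations for Gaussian and elliptically contoured estimators, with three or more coefficients or restrictions. That paper obtains an interval of shrinkage constants which improve on the base estimator. The interval depends on the unknown bias and error law. For other non-Gaussian results see Brown~(1966) and Fathi \emph{et al.}~(2022), and for uniform asymptotic dominance see Cheng \emph{et al.}~(2019). When LS is shrunk towards a restriction which is false, the relative gain of a Stein rule vanishes as the sample size grows.

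A second approach gives gains which do not vanish. Adaptive estimators attain the information bound without knowledge of the error law (Stein,~1956a, Stone,~1975, Bickel,~1982). Related results include the efficiency of normal scores (Chernoff and Savage,~1958), robust estimators with full efficiency at the normal law (Gervini and Yohai,~2002), and optimal convex $M$-estimation (Feng \emph{et al.},~2024). These results describe limit distributions under a fixed error law. They do not bound the exact risk under all error laws at once.

Anscombe~(1960) described this situation in terms of insurance. The \emph{premium} is the relative increase in risk that one accepts, and the \emph{protection} is the decrease obtained when the errors are not normal. Similar trade-offs for a possible bias in a Gaussian model are studied by Hodges and Lehmann~(1952), Bickel~(1984) and Armstrong \emph{et al.}~(2023). Here, we take the premium to be the largest relative excess risk over \emph{all} coefficients and \emph{all} error laws, and we ask for the smallest premium that buys protection under a given law $F$. For a fixed number of bounded regressors and i.i.d.\ errors, we show that it is $\exp\{-nD(F)+o(n)\}$ when the negentropy $D(F)$ is positive and finite. On this scale, full protection costs no more than any fixed fraction of it. We also find the exact exponential range of coefficients over which the Stein effect can pay the premium. We are not aware of an earlier determination of either exponent.

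The converse statements are the easier half. They combine the method of Blyth~(1951) and Brown~(1971) with the change of measure behind the Chernoff--Stein lemma (Chernoff,~1956), in the spirit of Brown and Low~(1996). For the direct statements, it is natural to test normality and to use an adaptive estimator if the test rejects. The difficulty lies with the laws between the normal law and $F$. Under such a law, rejection is rare but far more likely than the premium, and we do not know which estimator is better conditionally on that rare event. We remove this difficulty by a cross-fitted preliminary test, whose risk bound involves only the \emph{unconditional} comparison of the two estimators.

The paper is organized as follows. Section~\ref{sec:model} gives the model and summarizes the results. Section~\ref{sec:class} introduces the estimators and bounds their risk. Section~\ref{sec:main} contains the main theorems, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

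\subsection{Statistical model and main contributions}\label{sec:model}
We observe $y=\alpha\one+\bm{X}\beta+\epsilon\in\R^{n}$, where $\bm{X}$ is a nonrandom $n\times k$ matrix which may change with $n$. We estimate $\beta$, and $\hat\beta$ denotes the LS estimator. Unless stated otherwise, the following assumptions are in force.

\medskip
\noindent{\bf \underline{Assumption $(\mathcal{H}_{1})$}}: {\em The number $k\geqslant1$ is fixed and $\bm{X}'\one=0$. For a constant $L$, the rows of $\bm{X}$ satisfy $\|x_{i}\|\leqslant L$, and $\bm{X}'\bm{X}\succeq(n/L)\bm{I}_{k}$.}

\medskip
\noindent{\bf \underline{Assumption $(\mathcal{H}_{2})$}}: {\em The errors are i.i.d.\ with law $F\in\F$, where $\F$ is the set of all laws with mean zero and variance $\sigma^{2}=\sigma^{2}(F)\in(0,\infty)$.}

\medskip
Thus $F$ need not be symmetric or have a density. Our estimators do not change when a constant is added to $y$, and our converse results hold even if $\alpha$ is known. Hence we set $\alpha=0$. The relative mean squared error of an estimator $\hat\delta$ is
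\[
\RMSE(\hat\delta;\beta,F)=\E\|\hat\delta-\beta\|^{2}\big/\E\|\hat\beta-\beta\|^{2}.
\]

Let $\Phi_{\sigma}=\mathcal{N}(0,\sigma^{2})$ and $\Phi=\Phi_{1}$. We use the same symbol for a law and its distribution function. The negentropy of $F$ is
\[
D(F)=\KL(F\,\|\,\Phi_{\sigma(F)})\in[0,\infty].
\]
It is the smallest divergence of $F$ from any normal law, and it is zero only if $F$ is normal. With a dot denoting differentiation, let
\begin{equation}\label{fisher}
I(F)=\sup_{\psi\in C_{c}^{\infty}(\R)}\int(2\dot\psi-\psi^{2})\,dF,
\qquad \kappa(F)=\frac{1}{\sigma^{2}(F)I(F)}.
\end{equation}
Then $I(F)$ is the Fisher information for location if $F$ has an absolutely continuous density, and it is infinite otherwise (Huber and Ronchetti,~2009, Theorem~4.2). By the Cram\'er--Rao inequality, $\kappa(F)\leqslant1$, with equality only if $F$ is normal. The number $\kappa(F)$ is the local asymptotic minimax lower bound for the RMSE, even when $F$ is known (H\'ajek,~1972).

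Let $\mathcal{B}_{n}\subset\R^{k}$. We say that a sequence of estimators $\hat\delta_{n}$ is \emph{efficient under $F$ on $\mathcal{B}_{n}$} if
\[
\limsup_{n}\,\sup_{\beta\in\mathcal{B}_{n}}\RMSE(\hat\delta_{n};\beta,F)\leqslant\kappa(F),
\]
and that it has \emph{no uniform gain under $F$ on $\mathcal{B}_{n}$} if
\[
\liminf_{n}\,\sup_{\beta\in\mathcal{B}_{n}}\RMSE(\hat\delta_{n};\beta,F)\geqslant1 .
\]
Our main results, Theorems~\ref{thm:price} and~\ref{thm:range}, show that the best attainable behaviour jumps from one of these extremes to the other. They are summarized in Table~\ref{tab:summary}, where $\bm{R}\beta=r_{0}$ is a system of $q$ independent linear restrictions.

\begin{table}[htbp]
\centering
\caption{Summary of the results ($a,b\geqslant0$)}\label{tab:summary}
\medskip
{\small
\begin{tabular}{llcc}
\hline
Constraint for all $\beta$, $F$ & Region $\mathcal{B}_{n}$ & Efficiency attained & No uniform gain\\
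\hline
$\RMSE\leqslant1+e^{-na}$ & $\R^{k}$, $k\geqslant1$ & $D(F)>a$ & $D(F)<a$\\
$\RMSE\leqslant1$ & $\|\bm{R}\beta-r_{0}\|\leqslant e^{nb}$, $q\geqslant3$ & $D(F)>2b$ & $D(F)<2b$\\
$\RMSE\leqslant1$ & $\|\bm{R}\beta-r_{0}\|\leqslant e^{nb}$, $q\leqslant2$ & -- & $D(F)<\infty$\\
\hline
\end{tabular}}
\end{table}

\section{A class of cross-fitted estimators and the risk function}\label{sec:class}
\subsection{A class of cross-fitted preliminary test estimators}
We work in the coordinates $\theta=(\bm{X}'\bm{X})^{1/2}\beta$, and we identify an estimator of $\theta$ with the corresponding estimator of $\beta$. Let $\bm{U}=\bm{X}(\bm{X}'\bm{X})^{-1/2}$, with rows $u_{i}'$. The LS estimator is
\[
\hat\theta=\bm{U}'y=\theta+Z,\qquad Z=\bm{U}'\epsilon,\qquad \cov(Z)=\sigma^{2}\bm{I}_{k}.
\]
Let $\bm{Q}=(\bm{X}'\bm{X})^{-1}/\mathrm{trace}((\bm{X}'\bm{X})^{-1})$ and $\|x\|_{Q}^{2}=x'\bm{Q}x$. Then the RMSE of $\hat\theta+g$ is $\sigma^{-2}\E\|Z+g\|_{Q}^{2}$. The letters $c$ and $C$ denote positive constants which depend only on $k$ and $L$, and on $\bm{R}$ when a restriction is present. In particular, $\|u_{i}\|\leqslant C/\sqrt n$ and $c\bm{I}_{k}\preceq\bm{Q}\preceq\bm{I}_{k}$.

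Set
\[
m=2\lceil n^{1/4}\rceil,\qquad N=\lfloor n/m\rfloor,\qquad \ell=n^{3/4}.
\]
Let $B_{1},\dots,B_{N}$ be disjoint blocks of $m$ indices each, and let $Z_{j}=\sum_{i\in B_{j}}u_{i}\epsilon_{i}$. By a \emph{correction} for block $j$, we mean an $\R^{k}$-valued statistic $d_{j}$, computed from $(y_{i})_{i\in B_{j}}$, such that
\begin{equation}\label{centred}
\E\|d_{j}\|^{2}<\infty\quad\mbox{and}\quad\E(d_{j})=0\qquad\mbox{for all $\beta$ and all $F\in\F$}.
\end{equation}
The competing estimator is $\tilde\theta=\hat\theta+\sum_{j}d_{j}$.

Let $\A\subset\R^{n}$ be the set of samples for which a test favours $\tilde\theta$. Let $\mathrm{ham}(y,y^{*})$ be the number of coordinates in which $y$ and $y^{*}$ differ, and put
\[
\omega(y)=\min\{1,\ \mathrm{ham}(y,\A^{c})/\ell\},\qquad
\omega_{j}(y)=\min\{\omega(y^{*}):\ y^{*}_{i}=y_{i}\mbox{ for all }i\notin B_{j}\}.
\]
We always take $\A$ semialgebraic, so that these functions are Borel measurable by the Tarski--Seidenberg theorem. We consider the class of estimators
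\begin{equation}\label{class}
\hat\theta^{\A}=\hat\theta+\sum_{j=1}^{N}w_{j}d_{j},\qquad w_{j}=\omega_{j}^{2}(y).
\end{equation}
Cross-fitting goes back at least to Schick~(1986), and Dwork and Lei~(2009) use the Hamming distance to an unfavourable set of samples as a stable statistic.

\begin{ex}
If $\A=\emptyset$, then $\hat\theta^{\A}=\hat\theta$. If $\A=\R^{n}$, then $\hat\theta^{\A}=\tilde\theta$. The usual preliminary test estimator is obtained from~\eqref{class} by replacing each $w_{j}$ with the indicator of $\A$.
\end{ex}

Let $\bar w=(m/n)\sum_{j}\E(w_{j})$. Directly from the definitions,
\begin{equation}\label{wbar}
(Nm/n)\,\Prob\{\mathrm{ham}(y,\A^{c})\geqslant\ell+m\}\leqslant\bar w\leqslant\Prob(y\in\A).
\end{equation}

\subsection{Risk function}
\begin{prn}\label{prn:risk}
Under~\eqref{centred}, the estimator $\hat\theta^{\A}$ is unbiased. Further, for all $t\in\R^{k}$,
\begin{equation}\label{risk}
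\E\{t'(\hat\theta^{\A}-\theta)\}^{2}\leqslant\sigma^{2}\|t\|^{2}+\sum_{j=1}^{N}\E(w_{j})\,\Delta_{j}(t),
\end{equation}
where
$\Delta_{j}(t)=\E\{t'(Z_{j}+d_{j})\}^{2}-\E(t'Z_{j})^{2}+4mn\ell^{-2}\,\E(t'd_{j})^{2}$.
\end{prn}
\begin{proof}
Write $\xi_{j}=t'd_{j}$. The pair $(w_{j},Z-Z_{j})$ is independent of $(\xi_{j},Z_{j})$. Hence $\E(w_{j}\xi_{j})=0$, and
\begin{equation}\label{diag}
\E(w_{j}\xi_{j}\,t'Z)=\E(w_{j})\E(\xi_{j}\,t'Z_{j}),\qquad
\E(w_{j}^{2}\xi_{j}^{2})\leqslant\E(w_{j})\E(\xi_{j}^{2}).
\end{equation}
For $j\neq l$, define $\omega_{jl}$ in the same way as $\omega_{j}$, with $B_{j}\cup B_{l}$ in place of $B_{j}$, and let $w_{jl}=\omega_{jl}^{2}$. Changing one block changes $\omega$ by at most $m/\ell$. Therefore $0\leqslant\omega_{j}-\omega_{jl}\leqslant m/\ell$, which gives
\[
0\leqslant w_{j}-w_{jl}\leqslant2(m/\ell)\,\omega_{j}.
\]
The variables $w_{j}w_{jl}\xi_{l}$ and $w_{jl}^{2}\xi_{l}$ are independent of $\xi_{j}$, and $w_{l}w_{jl}\xi_{j}$ is independent of $\xi_{l}$. Thus, by~\eqref{centred},
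\begin{align*}
\E(w_{j}w_{l}\xi_{j}\xi_{l})&=\E\{(w_{j}-w_{jl})(w_{l}-w_{jl})\xi_{j}\xi_{l}\}
\leqslant4(m/\ell)^{2}\,\E(\omega_{j}|\xi_{j}|\,\omega_{l}|\xi_{l}|)\\
&\leqslant2(m/\ell)^{2}\{\E(w_{j})\E(\xi_{j}^{2})+\E(w_{l})\E(\xi_{l}^{2})\}.
\end{align*}
Now expand $\E(t'Z+\sum_{j}w_{j}\xi_{j})^{2}$, and use this bound, \eqref{diag} and $Nm\leqslant n$.
\end{proof}

\begin{rem}
The numbers $\Delta_{j}(t)$ do not involve the test, and~\eqref{risk} has no additive remainder. Under any law for which these numbers are nonpositive, $\hat\theta^{\A}$ is at least as good as LS, whatever the set $\A$ and however small its probability. Thus the test has to be calibrated only under the remaining laws.
\end{rem}

\section{Main results}\label{sec:main}
We first state four propositions, which are proved in the Appendix. The first gives corrections which can be harmful only under nearly normal laws. The next two give the level and the power of a test against those laws. The last one yields the converse results.

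\paragraph{The corrections.}
Let $\mathbb{H}$ be the Sobolev space on $\R$ with $\|\psi\|_{\mathbb{H}}^{2}=\sum_{j=0}^{3}\int(\psi^{(j)})^{2}$, and let $\tau=m^{-1/12}$. For $e\in\R^{m}$ with empirical law $F_{e}$, define
\begin{equation}\label{J}
J(e)=\max_{\psi\in\mathbb{H}}\Big\{\int(2\dot\psi-\psi^{2})\,dF_{e}-\tau\|\psi\|_{\mathbb{H}}^{2}\Big\},
\qquad\varphi_{e}=\frac{\psi_{e}}{\max\{1,J(e)\}},
\end{equation}
where $\psi_{e}$ is the unique maximizer. This is a penalized score estimator of the kind introduced by Cox~(1985). Functions are applied to vectors coordinatewise. For a matrix $\bm{V}$ with $m$ rows and $z\in\R^{m}$, let $r$ be the residual of the regression of $z$ on $(\one,\bm{V})$, and put
\[
s=\|r\|/\sqrt{m-1},\qquad\hat e=r/s,\qquad T_{\bm{V}}(z)=s\,\varphi_{\hat e}(\hat e),
\]
with $T_{\bm{V}}(z)=0$ if $r=0$.

The usual one-step correction $\bm{V}'T_{\bm{V}}(z)$ may be biased when the errors are skewed. To obtain~\eqref{centred} exactly, we use a symmetrization. Let $\bm{\Pi}$ be the permutation matrix of a uniformly random perfect matching of $\{1,\dots,m\}$. For an $m\times k$ matrix $\bm{V}$ with centred orthonormal columns, call $\bm{\Pi}$ \emph{good} if $\bm{V}'\bm{\Pi}\bm{V}$ has operator norm at most $1/2$, and let
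\begin{equation}\label{dV}
d_{\bm{V}}(z)=\E_{\bm{\Pi}}\big[\mathbb{I}_{\{\bm{\Pi}\ \mathrm{good}\}}\,(\bm{V}-\bm{\Pi}\bm{V})'\,T_{(\bm{V},\bm{\Pi}\bm{V})}(z)\big].
\end{equation}
This is a finite average, so no randomization is involved. Finally, centre the rows of $\bm{U}$ in block $j$ at their mean $\bar u_{j}$, and write the resulting matrix as $\bm{V}_{j}\bm{A}_{j}$, with $\bm{V}_{j}'\bm{V}_{j}=\bm{I}_{k}$ and $\bm{A}_{j}$ symmetric positive definite. We take
\begin{equation}\label{dj}
d_{j}=\bm{A}_{j}\,d_{\bm{V}_{j}}\big((y_{i})_{i\in B_{j}}\big).
\end{equation}
Note that $d_{j}(sy+a\one+\bm{X}b)=s\,d_{j}(y)$ for all $s>0$, $a\in\R$ and $b\in\R^{k}$. Let $\dist(F)$ be the Kolmogorov distance from $F$ to the set of all nondegenerate normal laws.

\begin{prn}\label{prn:corr}
For $n\geqslant n_{0}(k,L)$, the blocks can be chosen so that the statistics~\eqref{dj} are well defined and satisfy~\eqref{centred}, and so that for all $\A$, $\beta$ and $F\in\F$,
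\begin{equation}\label{master}
\cov(\hat\theta^{\A})\preceq\sigma^{2}\big\{1+\bar w\,(\varrho_{n}(F)-1)\big\}\bm{I}_{k}.
\end{equation}
Here, the function $\varrho_{n}:\F\to[0,2]$ depends only on $n$, $k$, $L$, and
\begin{enumerate}
\item $\limsup_{n}\varrho_{n}(F)\leqslant\kappa(F)$ for every $F\in\F$;
\item there are positive numbers $\eta_{n}\to0$ such that $\varrho_{n}(F)\leqslant1$ whenever $\dist(F)>\eta_{n}$.
\end{enumerate}
\end{prn}

\paragraph{The test.}
We use the multinomial likelihood ratio test of Hoeffding~(1965), minimized over the parameters. Let $M=\lceil\min\{\log n,\eta_{n}^{-1/2}\}\rceil$. Divide $[-L,L]^{k}$ into $M^{k}$ equal cubes, and divide $\R$ into $M$ intervals of $\Phi$-probability $1/M$. For $z\in\R^{n}$, let $n_{uv}$ be the number of indices $i$ such that $x_{i}$ is in cube $u$ and $z_{i}$ is in interval $v$. With $n_{u}=\sum_{v}n_{uv}$, define
\[
\Lambda_{0}(z)=\sum_{u,v:\,n_{uv}>0}n_{uv}\log\frac{Mn_{uv}}{n_{u}},\qquad
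\Lambda(y)=\min_{s>0,\,a\in\R,\,b\in\R^{k}}\Lambda_{0}(sy+a\one+\bm{X}b).
\]
The statistic $\Lambda$ takes finitely many values, has semialgebraic level sets, and satisfies $\Lambda(y)=\Lambda(\epsilon)$. Put
\[
K_{n}=M\,(n+1)^{M^{k+1}}\exp(4nM\eta_{n}),\qquad\mbox{so that}\quad\log K_{n}=o(n).
\]
Let $\RSS(y)$ be the residual sum of squares of the regression of $y$ on $(\one,\bm{X})$.

\begin{prn}\label{prn:level}
If $\dist(F)\leqslant\eta_{n}$, then $\E(e^{\Lambda(y)})\leqslant K_{n}$ and $\E(\|\epsilon\|^{2}e^{\Lambda(y)})\leqslant n\sigma^{2}K_{n}$.
\end{prn}

\begin{prn}\label{prn:power}
Let $\epsilon_{1},\epsilon_{2},\dots$ be i.i.d.\ with law $F\in\F$. With probability one, every sequence $\epsilon^{(n)}\in\R^{n}$ which differs from $(\epsilon_{1},\dots,\epsilon_{n})'$ in $o(n)$ coordinates satisfies
\[
\liminf_{n}\frac{\Lambda(\epsilon^{(n)})}{n}\geqslant D(F),\qquad
\liminf_{n}\frac{\RSS(\epsilon^{(n)})}{n}>0,\qquad
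\limsup_{n}\frac{\|\bm{U}'\epsilon^{(n)}\|^{2}}{\RSS(\epsilon^{(n)})}<\infty.
\]
\end{prn}

\begin{prn}\label{prn:converse}
Let $F\in\F$ have variance $\sigma^{2}$ and $D(F)<\infty$. Let $\hat\theta+g_{n}$ be any sequence of estimators, and put $G_{n}(\theta)=\E_{\theta,\Phi_{\sigma}}\|g_{n}\|_{Q}^{2}$.
\begin{enumerate}
\item Let $p\geqslant0$, and suppose that the RMSE under $\Phi_{\sigma}$ is at most $1+p$ for all $\theta$. Then, for every compactly supported Lipschitz function $\chi$ on $\R^{k}$,
\begin{equation}\label{blyth}
\int\chi^{2}G_{n}\leqslant2p\sigma^{2}\int\chi^{2}+16\sigma^{4}\int\|\nabla\chi\|^{2}.
\end{equation}
\item If $\limsup_{n}n^{-1}\log G_{n}(\theta_{n})<-D(F)$ for some sequence $\theta_{n}$, then the RMSE at $(\theta_{n},F)$ has lower limit at least $1$.
\end{enumerate}
\end{prn}

We can now determine the price of improving on LS.

\begin{thm}\label{thm:price}
Suppose that Assumptions $(\mathcal{H}_{1})$ and $(\mathcal{H}_{2})$ hold, and let $0<p_{n}\leqslant1$.
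\begin{enumerate}
\item Let $\hat\beta^{P}$ be the estimator~\eqref{class} with $\A=\{e^{\Lambda}>K_{n}/p_{n}\}$. It is regression and scale equivariant. For all $n\geqslant n_{0}(k,L)$, all $\beta$ and all $F\in\F$,
\begin{equation}\label{premium}
\E(\hat\beta^{P})=\beta,\qquad\cov(\hat\beta^{P})\preceq(1+p_{n})\cov(\hat\beta).
\end{equation}
Further, $\hat\beta^{P}$ is efficient on $\R^{k}$ under every $F\in\F$ such that
\[
D(F)>\limsup_{n}n^{-1}\log(1/p_{n}).
\]
\item Let $\hat\delta_{n}$ be any estimators, biased or not, whose RMSE under normal errors is always at most $1+p_{n}$. Then $\hat\delta_{n}$ has no uniform gain on $\R^{k}$ under any $F\in\F$ such that
\[
D(F)<\liminf_{n}n^{-1}\log(1/p_{n}).
\]
\end{enumerate}
\end{thm}
\begin{proof}
The maps $y\mapsto sy+a\one+\bm{X}b$, $s>0$, preserve $\A$ and the Hamming distance. Hence the weights are invariant, and $\hat\beta^{P}$ is equivariant. It is unbiased by Proposition~\ref{prn:risk}. If $\dist(F)>\eta_{n}$, then~\eqref{master} gives $\cov(\hat\beta^{P})\preceq\cov(\hat\beta)$. If $\dist(F)\leqslant\eta_{n}$, then $\bar w\leqslant\Prob(y\in\A)\leqslant p_{n}$ by Proposition~\ref{prn:level} and Markov's inequality. Since $\varrho_{n}\leqslant2$, this proves~\eqref{premium}.

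Suppose that $D(F)>\limsup_{n}n^{-1}\log(1/p_{n})$. By Proposition~\ref{prn:power} and $\log K_{n}=o(n)$, almost surely, for all large $n$, every vector within Hamming distance $\ell+m$ of $\epsilon$ is in $\A$. Thus $\bar w\to1$ by~\eqref{wbar}, and $\bar w$ does not depend on $\beta$. Efficiency follows from Proposition~\ref{prn:corr}.

For Part~2, apply~\eqref{blyth} to $\chi(\cdot/\lambda)$ for a fixed $\chi\neq0$, and let $\lambda\to\infty$. This gives $\inf_{\theta}G_{n}(\theta)\leqslant2p_{n}\sigma^{2}$. Choose $\theta_{n}$ with $G_{n}(\theta_{n})\leqslant3p_{n}\sigma^{2}$, and apply Part~2 of Proposition~\ref{prn:converse}.
\end{proof}

\begin{rem}
The converse uses the constraint only under normal errors. Thus the exponent is unchanged if we extend the constraint to all of $\F$, impose it on every linear function of $\beta$, and require unbiasedness and equivariance as well. For $n<n_{0}$, one can meet~\eqref{premium} by using LS itself.
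\end{rem}

\subsection{Linear restrictions and exact dominance}
Suppose now that no premium is accepted, but that a restriction $\bm{R}\beta=r_{0}$ is suspected, where $\bm{R}$ is a fixed $q\times k$ matrix of rank $q\geqslant1$. For $\rho_{n}\geqslant1$, let
\[
\mathcal{B}(\rho_{n})=\{\beta:\|\bm{R}\beta-r_{0}\|\leqslant\rho_{n}\}.
\]
After subtracting $\bm{X}\beta_{0}$ from $y$, where $\bm{R}\beta_{0}=r_{0}$, we may assume that $r_{0}=0$. Let $\bm{P}$ be the orthogonal projection on the row space of $\bm{R}(\bm{X}'\bm{X})^{-1/2}$. Then
\begin{equation}\label{Ptheta}
cn\|\bm{R}\beta\|^{2}\leqslant\|\bm{P}\theta\|^{2}\leqslant Cn\|\bm{R}\beta\|^{2},
\end{equation}
and the restricted residual sum of squares is $\RSS_{0}=\RSS+\|\bm{P}\hat\theta\|^{2}$.

The premium will be paid by a small Stein-type gain. We use the form of shrinkage and the expansion of Stein~(1956b), with a variance estimator chosen to be uncorrelated with $Z$. Let $\bm{H}$ be the projection on the columns of $(\one,\bm{X})$. As in Rao~(1970), consider the matrix whose entries are the squares of those of $\bm{I}_{n}-\bm{H}$, and let $\gamma\in\R^{n}$ solve $\sum_{j}\{(\bm{I}_{n}-\bm{H})_{ij}\}^{2}\gamma_{j}=1$ for all $i$. With $r=(\bm{I}_{n}-\bm{H})y$, put
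\[
S=\frac{1}{n-1}\sum_{i=1}^{n}\gamma_{i}r_{i}^{2},\qquad
\hat\theta^{JS}=\hat\theta-\frac{\lambda_{\min}(\bm{Q})}{16}\,\frac{S}{nS+\|\bm{P}\hat\theta\|^{2}}\,\bm{Q}^{-1}\bm{P}\hat\theta,
\]
where $\hat\theta^{JS}=\hat\theta$ if $S=0$. The following auxiliary bound is proved in the Appendix.

\begin{prn}\label{prn:stein}
Let $q\geqslant3$ and $n\geqslant n_{0}(k,L)$. Then $\gamma$ is well defined and, for all $\beta$ and $F\in\F$, the RMSE of $\hat\theta^{JS}$ is at most $1-c\sigma^{2}/(n\sigma^{2}+\|\bm{P}\theta\|^{2})$.
\end{prn}

Let $\hat\beta^{S}$ be the estimator which corresponds to
\begin{equation}\label{final}
\hat\theta^{S}=\frac1n\,\hat\theta^{JS}+\Big(1-\frac1n\Big)\hat\theta^{\A},\qquad
\A=\big\{e^{\Lambda}\,\RSS>n^{4}K_{n}\,\RSS_{0}\big\}.
\end{equation}
Thus, the further the data are from the restriction, the more evidence against normality is required. This estimator depends neither on $F$ nor on $\rho_{n}$.

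\begin{thm}\label{thm:range}
Suppose that Assumptions $(\mathcal{H}_{1})$ and $(\mathcal{H}_{2})$ hold, and let $\rho_{n}\geqslant1$.
\begin{enumerate}
\item Let $q\geqslant3$. For all $n\geqslant n_{0}(k,L,\bm{R})$,
\begin{equation}\label{dominance}
\RMSE(\hat\beta^{S};\beta,F)<1\qquad\mbox{for all $\beta\in\R^{k}$ and all $F\in\F$}.
\end{equation}
Further, $\hat\beta^{S}$ is efficient on $\mathcal{B}(\rho_{n})$ under every $F\in\F$ such that
\[
D(F)>2\limsup_{n}n^{-1}\log\rho_{n}.
\]
\item Let $\hat\delta_{n}$ be any estimators whose RMSE under normal errors is always at most $1$. Then $\hat\delta_{n}$ has no uniform gain on $\mathcal{B}(\rho_{n})$ under any $F\in\F$ such that
\[
D(F)<2\liminf_{n}n^{-1}\log\rho_{n}.
\]
If $q\leqslant2$, the same conclusion holds whenever $D(F)<\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
We have $\RSS\leqslant\|\epsilon\|^{2}$, and $\RSS_{0}\geqslant\|\bm{P}\theta\|^{2}/4$ whenever $\|\epsilon\|\leqslant\|\bm{P}\theta\|/2$. Therefore, on $\A$,
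\[
n^{4}K_{n}<e^{\Lambda}\,\RSS/\RSS_{0}\leqslant e^{\Lambda}\min\{1,\,4\|\epsilon\|^{2}/\|\bm{P}\theta\|^{2}\}.
\]
If $\dist(F)\leqslant\eta_{n}$, Proposition~\ref{prn:level} then gives
\begin{equation}\label{levelS}
\Prob(y\in\A)\leqslant n^{-4}\min\Big\{1,\frac{4n\sigma^{2}}{\|\bm{P}\theta\|^{2}}\Big\}
\leqslant\frac{5n^{-3}\sigma^{2}}{n\sigma^{2}+\|\bm{P}\theta\|^{2}}.
\end{equation}
By Proposition~\ref{prn:corr}, for every $F\in\F$, the RMSE of $\hat\theta^{\A}$ exceeds $1$ by at most the right side of~\eqref{levelS}. By convexity of the loss and Proposition~\ref{prn:stein},
\[
\RMSE(\hat\beta^{S};\beta,F)\leqslant1-\Big(\frac{c}{n}-\frac{5}{n^{3}}\Big)\frac{\sigma^{2}}{n\sigma^{2}+\|\bm{P}\theta\|^{2}},
\]
which proves~\eqref{dominance}.

Next, let $D(F)>2\limsup_{n}n^{-1}\log\rho_{n}$, and work on the event of Proposition~\ref{prn:power}. Take any $\beta_{n}\in\mathcal{B}(\rho_{n})$ and any $\epsilon^{(n)}$ within Hamming distance $\ell+m$ of $\epsilon$. At the sample $\bm{X}\beta_{n}+\epsilon^{(n)}$, by~\eqref{Ptheta},
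\[
\frac{\RSS_{0}}{\RSS}\leqslant1+\frac{2Cn\rho_{n}^{2}+2\|\bm{U}'\epsilon^{(n)}\|^{2}}{\RSS(\epsilon^{(n)})}=O(\rho_{n}^{2}),
\qquad\liminf_{n}\frac{\Lambda}{n}\geqslant D(F).
\]
So this sample is in $\A$ for all large $n$. Since the two sequences are arbitrary, almost surely all such samples are in $\A$ for all large $n$. By~\eqref{wbar}, $\bar w\to1$ uniformly on $\mathcal{B}(\rho_{n})$. Efficiency follows from~\eqref{master}, Proposition~\ref{prn:stein} and convexity.

For Part~2, we use~\eqref{blyth} with $p=0$. By~\eqref{Ptheta}, the set $\mathcal{B}(\rho_{n})$ contains all points with $\|\bm{P}\theta\|\leqslant\rho_{n}$ when $n$ is large. Fix $\chi\neq0$ supported in the unit ball, and apply~\eqref{blyth} to $\chi(\cdot/\rho_{n})$. This shows that the infimum of $G_{n}$ over $\mathcal{B}(\rho_{n})$ is at most $C\sigma^{4}\rho_{n}^{-2}$, and Part~2 of Proposition~\ref{prn:converse} applies.

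If $q\leqslant2$, take instead $\chi(\theta)=\chi_{1}(\bm{P}\theta)\chi_{2}(\theta-\bm{P}\theta)$. Here $\chi_{1}(x)=\min\{1,(1-\log\|x\|/\log\lambda)_{+}\}$ on the range of $\bm{P}$, and $\chi_{2}$ is a function on the kernel of $\bm{P}$ with $\int\chi_{2}^{2}=1$, omitted if $q=k$. As $\lambda\to\infty$, $\int\|\nabla\chi_{1}\|^{2}\to0$. For each $\lambda$, we can make $\int\|\nabla\chi_{2}\|^{2}$ arbitrarily small by a dilation. Thus $\int\|\nabla\chi\|^{2}$ can be made arbitrarily small, while $\int_{\|\bm{P}\theta\|\leqslant1}\chi^{2}\geqslant2$. Hence the infimum of $G_{n}$ over $\mathcal{B}(\rho_{n})$ is zero, and we conclude as before.
\end{proof}

\begin{cor}\label{cor:universal}
Suppose that Assumptions $(\mathcal{H}_{1})$ and $(\mathcal{H}_{2})$ hold.
\begin{enumerate}
\item Let $0<p_{n}\to0$. There are estimators with $\RMSE\leqslant1+p_{n}$ everywhere which are efficient on $\R^{k}$ under all $F\in\F$ if and only if $\log(1/p_{n})=o(n)$.
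\item Let $\rho_{n}\geqslant1$. There are estimators with $\RMSE\leqslant1$ everywhere which are efficient on $\mathcal{B}(\rho_{n})$ under all $F\in\F$ if and only if $q\geqslant3$ and $\log\rho_{n}=o(n)$.
\end{enumerate}
\end{cor}
\begin{proof}
For sufficiency, note that $D(F)>0$ if $F$ is not normal, while $\kappa(F)=1$ if $F$ is normal. For necessity, let $F_{1}$ be the uniform law with mean zero and variance one, and let $F=(1-t)\Phi+tF_{1}$ with $0<t<1$. Then $\kappa(F)<1$, and $D(F)\leqslant tD(F_{1})$ by convexity. Take $t$ small and use Part~2 of each theorem, whose proof is valid along any subsequence.
\end{proof}

\subsection{Extension to elliptically contoured errors}
The finite-sample guarantees remain valid for some dependent errors. These include scale mixtures of multivariate normal laws, such as the multivariate $t$ law with more than two degrees of freedom.

\begin{cor}\label{cor:elliptic}
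Suppose that Assumption $(\mathcal{H}_{1})$ holds, that $n\geqslant n_{0}$, and that $0<\E\|\epsilon\|^{2}<\infty$. If, given a latent variable, the errors are i.i.d.\ with a law in $\F$, then~\eqref{premium} holds, and so does the inequality in~\eqref{dominance} when $q\geqslant3$. Further, \eqref{premium} holds whenever $\epsilon$ is spherically symmetric.
\end{cor}
\begin{proof}
For the first statement, integrate the conditional mean and the conditional second moments. For the second one, equivariance gives $\hat\beta^{P}(y)-\beta=\|\epsilon\|\,\hat\beta^{P}(\epsilon/\|\epsilon\|)$, and the same is true of $\hat\beta$. Under spherical symmetry, the direction of $\epsilon$ is uniform and independent of its length. Hence~\eqref{premium} follows from the normal case.
\end{proof}

\section{Some examples}\label{sec:examples}
If $F$ has density $f$, then $D(F)=\frac12\log(2\pi e\sigma^{2})+\int f\log f$. Table~\ref{tab:examples} gives the resulting thresholds for four error laws, up to factors $e^{o(n)}$.

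\begin{table}[htbp]
\centering
\caption{Critical premium, and critical radius when $q\geqslant3$}\label{tab:examples}
\medskip
\begin{tabular}{lcccc}
\hline
Error law & $D(F)$ & Premium & Radius & $\kappa(F)$\\
\hline
Logistic & $0.014$ & $\{3e^{3}/(2\pi^{3})\}^{n/2}$ & $\{2\pi^{3}/(3e^{3})\}^{n/4}$ & $9/\pi^{2}$\\
Laplace & $0.072$ & $(e/\pi)^{n/2}$ & $(\pi/e)^{n/4}$ & $1/2$\\
Uniform & $0.176$ & $\{6/(\pi e)\}^{n/2}$ & $(\pi e/6)^{n/4}$ & $0$\\
Centred exponential & $0.419$ & $\{e/(2\pi)\}^{n/2}$ & $(2\pi/e)^{n/4}$ & $0$\\
\hline
\end{tabular}
\end{table}

For instance, $(e/\pi)^{1/2}\approx0.930$. Thus, with a premium of $0.94^{n}$, the risk of LS under Laplace errors can be halved asymptotically, for all $\beta$. With a premium of $0.92^{n}$, it cannot be reduced uniformly in $\beta$ by even one percent.

\section{Conclusion}\label{sec:conclusion}
For a fixed number of bounded regressors and i.i.d.\ errors with finite variance, two different functionals of the error law govern the improvement of LS. The Fisher information determines how much can be gained. The negentropy determines the excess risk that must be accepted elsewhere. With three or more suspected restrictions, it also determines how far from them the gain can be kept with no excess risk at all.

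Several questions are not settled here. We do not treat the boundary cases $D(F)=a$ and $D(F)=2b$ of Table~\ref{tab:summary}, or a growing number of regressors. The sequence $\eta_{n}$ comes from a compactness argument, so we give no numerical value for $n_{0}$ or for the $o(n)$ terms. The estimators are built to attain the exponents, and we make no claim about their performance in small samples.

\appendix
\section{Appendix}
Below, $\pi$ is a uniformly random permutation, and $e_{\pi}=(e_{\pi(i)})_{i}$. Let
\[
\mathcal{S}_{m}=\{e\in\R^{m}:\ \one'e=0,\ \|e\|^{2}=m-1\}.
\]
An i.i.d.\ vector $\epsilon\in\R^{m}$ can be written as $\bar\epsilon\one+\hat\sigma e$, with $e\in\mathcal{S}_{m}$ and $\E(\hat\sigma^{2})=\sigma^{2}$. It has the same law as $\bar\epsilon\one+\hat\sigma e_{\pi}$, where $\pi$ is independent of $\epsilon$. We use this fact to condition on $(\bar\epsilon,\hat\sigma,e)$. We also use the standard identity
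\begin{equation}\label{permcov}
\E(\bm{V}'z_{\pi}z_{\pi}'\bm{V})=\frac{\|z-\bar z\one\|^{2}}{m-1}\,\bm{V}'\bm{V}\qquad\mbox{if }\bm{V}'\one=0.
\end{equation}
We call a matrix $\bm{V}$ with $m$ rows \emph{flat} if it has at most $2k$ columns, $\bm{V}'\bm{V}=\bm{I}$, $\bm{V}'\one=0$, and its rows satisfy $\|v_{i}\|\leqslant C/\sqrt m$. We write $O_{2}(x)$ for a random vector whose $L^{2}$ norm is at most $Cx$.

\begin{prn}\label{prn:perm}
Let $\sum_{i=1}^{m}a_{i}=0$ and $|a_{i}|\leqslant A$. Let $z_{1},\dots,z_{m}$ be elements of a real Hilbert space with $\sum_{i}\|z_{i}\|^{2}\leqslant m$. Then $Y=\sum_{i}a_{i}z_{\pi(i)}$ satisfies $\E\|Y\|^{4}\leqslant12m^{2}A^{4}$.
\end{prn}
\begin{proof}
We follow the exchangeable pair method of Chatterjee~(2007). Obtain $Y^{*}$ from $Y$ by exchanging $\pi(i)$ and $\pi(j)$ for a uniformly chosen pair $i\neq j$. Then $Y-Y^{*}=(a_{i}-a_{j})(z_{\pi(i)}-z_{\pi(j)})$, so that
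\[
\E(Y-Y^{*}\mid\pi)=\frac{2Y}{m-1},\qquad\frac{m-1}{4}\,\E(\|Y-Y^{*}\|^{2}\mid\pi)\leqslant2mA^{2}.
\]
By exchangeability, $\E\langle Y,f(Y)\rangle=\frac{m-1}{4}\E\langle Y-Y^{*},f(Y)-f(Y^{*})\rangle$ for every $f$. With $f(x)=x$, we get $\E\|Y\|^{2}\leqslant2mA^{2}$. For $f(x)=\|x\|^{2}x$, we have
\[
\langle x-x^{*},f(x)-f(x^{*})\rangle\leqslant\tfrac32(\|x\|^{2}+\|x^{*}\|^{2})\|x-x^{*}\|^{2},
\]
which gives $\E\|Y\|^{4}\leqslant6mA^{2}\,\E\|Y\|^{2}$.
\end{proof}

\begin{prn}\label{prn:expansion}
Uniformly over flat $\bm{V}$ and $e\in\mathcal{S}_{m}$,
\[
\bm{V}'T_{\bm{V}}(e_{\pi})=\bm{V}'\big\{\varphi_{e}(e_{\pi})-\min(1,J(e))\,e_{\pi}\big\}+O_{2}(m^{-1/4}).
\]
\end{prn}
\begin{proof}
For $\phi\in\mathbb{H}$, the functions $\phi$, $\dot\phi$ and $\ddot\phi$ are bounded by $\|\phi\|_{\mathbb{H}}$. For any $e\in\R^{m}$, the normal equations for~\eqref{J} are
\begin{equation}\label{normal}
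\int\psi_{e}\phi\,dF_{e}+\tau\langle\psi_{e},\phi\rangle_{\mathbb{H}}=\int\dot\phi\,dF_{e},\qquad\phi\in\mathbb{H}.
\end{equation}
Taking $\phi=\psi_{e}$, we get
\begin{equation}\label{Jid}
J(e)=\int\dot\psi_{e}\,dF_{e}=\int\psi_{e}^{2}\,dF_{e}+\tau\|\psi_{e}\|_{\mathbb{H}}^{2}.
\end{equation}
Hence $\|\varphi_{e}\|_{\mathbb{H}}\leqslant\|\psi_{e}\|_{\mathbb{H}}\leqslant1/\tau$ and $\int\dot\varphi_{e}\,dF_{e}=\min(1,J(e))$.

Let $e^{*}\in\R^{m}$ and $\delta=\|e-e^{*}\|/\sqrt m$. The integrals of a $1$-Lipschitz function under $F_{e}$ and $F_{e^{*}}$ differ by at most $\delta$. Subtracting the equations~\eqref{normal} for $e$ and $e^{*}$, with $\phi=\psi_{e}-\psi_{e^{*}}$, gives
\[
\tau\|\phi\|_{\mathbb{H}}^{2}\leqslant\int(\dot\phi-\psi_{e^{*}}\phi)\,d(F_{e}-F_{e^{*}})\leqslant3\tau^{-1}\|\phi\|_{\mathbb{H}}\,\delta.
\]
Since the maximum in~\eqref{J} can be restricted to $\|\psi\|_{\mathbb{H}}\leqslant1/\tau$, we also have $|J(e)-J(e^{*})|\leqslant4\tau^{-2}\delta$. Therefore,
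\begin{equation}\label{stable}
\|\varphi_{e}-\varphi_{e^{*}}\|_{\mathbb{H}}\leqslant7\tau^{-3}\|e-e^{*}\|/\sqrt m.
\end{equation}

Now let $e\in\mathcal{S}_{m}$, and put $Y=\bm{V}'e_{\pi}$ and $W=\sup\{\|\bm{V}'\phi(e_{\pi})\|:\|\phi\|_{\mathbb{H}}\leqslant1\}$. Evaluation at $e_{i}$ is represented by an element of $\mathbb{H}$ of norm at most $1$. Applying Proposition~\ref{prn:perm} to each column of $\bm{V}$, first with $z_{i}=e_{i}$ and then with these elements, we get $\E\|Y\|^{4}+\E(W^{4})\leqslant C$.

The residual is $r=e_{\pi}-\bm{V}Y$, and $s^{2}=1-\|Y\|^{2}/(m-1)$. If $r=0$, set $\hat e=e_{\pi}$. Then, in all cases, $r=s\hat e$, $T_{\bm{V}}(e_{\pi})=s\varphi_{\hat e}(\hat e)$, and
\[
\|\hat e-r\|=(1-s)\sqrt{m-1}\leqslant\|Y\|^{2}/\sqrt{m-1}\leqslant\|Y\|,\qquad\|\hat e-e_{\pi}\|\leqslant2\|Y\|.
\]
In particular, $\|\bm{V}'\phi(\hat e)\|\leqslant\|\phi\|_{\mathbb{H}}(W+2\|Y\|)$ for all $\phi\in\mathbb{H}$. In the expression $s\bm{V}'\varphi_{\hat e}(\hat e)$, replace in turn $s$ by $1$, the function $\varphi_{\hat e}$ by $\varphi_{e_{\pi}}=\varphi_{e}$, and the argument $\hat e$ by $r$. Then expand each $\varphi_{e}(r_{i})$ to first order around $e_{\pi(i)}$. By~\eqref{stable} and flatness, each of these four steps produces an error of norm at most $C\tau^{-3}m^{-1/2}(\|Y\|^{2}+W^{2})$. Thus,
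\[
\bm{V}'T_{\bm{V}}(e_{\pi})=\bm{V}'\varphi_{e}(e_{\pi})-\Big\{\sum_{i}v_{i}v_{i}'\dot\varphi_{e}(e_{\pi(i)})\Big\}Y+O_{2}(m^{-1/4}).
\]
The matrix in braces is $\min(1,J(e))\bm{I}+\bm{\Gamma}$, where $\bm{\Gamma}=\sum_{i}(v_{i}v_{i}'-\bm{I}/m)\dot\varphi_{e}(e_{\pi(i)})$. Proposition~\ref{prn:perm} with $A=C/m$ gives $\E\|\bm{\Gamma}\|^{4}\leqslant C\tau^{-4}m^{-2}$. Hence $\bm{\Gamma}Y=O_{2}(m^{-1/4})$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prn:corr}]
In Steps 1 and 2, $\bm{V}$ is a flat $m\times k$ matrix and $\epsilon\in\R^{m}$ has i.i.d.\ coordinates with law $F$.

\emph{Step 1: exact centring.} We have $\|T_{(\bm{V},\bm{\Pi}\bm{V})}(z)\|\leqslant2\tau^{-1}\|z\|$, so $d_{\bm{V}}(\epsilon)$ is square integrable. Each $\bm{\Pi}$ is a symmetric involution which preserves the column space of $(\one,\bm{V},\bm{\Pi}\bm{V})$. Hence it commutes with the residual projection. Since $\varphi_{\hat e}$ depends only on the empirical law of $\hat e$, it follows that
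\[
T_{(\bm{V},\bm{\Pi}\bm{V})}(\bm{\Pi}z)=\bm{\Pi}\,T_{(\bm{V},\bm{\Pi}\bm{V})}(z).
\]
Also, $(\bm{V}-\bm{\Pi}\bm{V})'\bm{\Pi}=-(\bm{V}-\bm{\Pi}\bm{V})'$. So the term of~\eqref{dV} indexed by $\bm{\Pi}$ changes sign when $z$ is replaced by $\bm{\Pi}z$. Since $\bm{\Pi}\epsilon$ and $\epsilon$ have the same law, $\E\,d_{\bm{V}}(\epsilon)=0$. This is the sign-change argument of Kakwani~(1967), with a permutation in place of a reflection.

\emph{Step 2: risk in one block.} Let $a$ and $b$ be columns of $\bm{V}$. For $i\neq j$,
\[
\E_{\bm{\Pi}}\{(\bm{\Pi}b)_{i}(\bm{\Pi}b)_{j}\}=\frac{b_{i}b_{j}}{m-1}+\frac{(b_{i}+b_{j})^{2}-\sum_{l\neq i,j}b_{l}^{2}}{(m-1)(m-3)}=O(m^{-2}),
\]
and for $i=j$ this expectation is $O(1/m)$. Hence $\E_{\bm{\Pi}}(a'\bm{\Pi}b)^{2}\leqslant C/m$, and $\bm{\Pi}$ is good with probability at least $1-C/m$. Since $\E_{\bm{\Pi}}(\bm{\Pi}\bm{V})=-\bm{V}/(m-1)$, the centred matrix $\E_{\bm{\Pi}}[\mathbb{I}_{\{\bm{\Pi}\ \mathrm{good}\}}(\bm{V}-\bm{\Pi}\bm{V})]$ is within $C/m$ of $\bm{V}$ in norm.

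If $\bm{\Pi}$ is good, the Gram matrix of $(\bm{V},\bm{\Pi}\bm{V})$ is at least $\bm{I}/2$. Its column space then has a flat basis, in which $\bm{V}-\bm{\Pi}\bm{V}$ has a coefficient matrix of operator norm at most $2$. Apply Proposition~\ref{prn:expansion} to this basis, average over $\bm{\Pi}$, and use~\eqref{permcov}. We get, for $e\in\mathcal{S}_{m}$,
\[
\bm{V}'e_{\pi}+d_{\bm{V}}(e_{\pi})=\bm{V}'\big\{\varphi_{e}(e_{\pi})+(1-J(e))_{+}\,e_{\pi}\big\}+O_{2}(m^{-1/4}).
\]
Define $h(x)=1/x$ for $x\geqslant1$ and $h(x)=(\sqrt x+1-x)^{2}$ for $0\leqslant x\leqslant1$. This function is continuous and at most $25/16$. By~\eqref{Jid}, $\int\varphi_{e}^{2}\,dF_{e}\leqslant\min\{J(e),1/J(e)\}$. Hence, by~\eqref{permcov}, Minkowski's inequality and conditioning, for every unit vector $t$,
\begin{equation}\label{block}
\E\{t'(\bm{V}'\epsilon+d_{\bm{V}}(\epsilon))\}^{2}\leqslant\sigma^{2}\{\bar h_{m}(F)+Cm^{-1/4}\},
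\qquad\bar h_{m}(F)=\frac{\E\{\hat\sigma^{2}h(J(e))\}}{\sigma^{2}}.
\end{equation}

\emph{Step 3: choice of the blocks.} Choose the blocks at random. Hoeffding's inequality for sampling without replacement (Hoeffding,~1963) shows that, with probability at least $1-CNe^{-c\sqrt m}$, all the blocks satisfy
\[
\sqrt n\,\|\bar u_{j}\|\leqslant m^{-1/4},\qquad
\Big\|\frac nm\sum_{i\in B_{j}}u_{i}u_{i}'-\bm{I}_{k}\Big\|\leqslant m^{-1/4}.
\]
For large $n$, fix such blocks. Then $\|(n/m)\bm{A}_{j}^{2}-\bm{I}_{k}\|\leqslant2m^{-1/4}$, and $\bm{V}_{j}$ is flat. Since $d_{j}(y)=d_{j}(\epsilon)$, Step~1 gives~\eqref{centred}. Further,
\[
Z_{j}=\bm{A}_{j}\bm{V}_{j}'(\epsilon_{i})_{i\in B_{j}}+\bar u_{j}\sum_{i\in B_{j}}\epsilon_{i},
\]
and the last term is $O_{2}(\sigma m^{-1/4}\sqrt{m/n})$. Since $mn\ell^{-2}\leqslant C/m$, \eqref{block} gives, for unit vectors $t$,
\[
\Delta_{j}(t)\leqslant\sigma^{2}\frac mn\{\varrho_{n}(F)-1\},\qquad\mbox{where}\quad\varrho_{n}(F)=\bar h_{m}(F)+Cm^{-1/4}.
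\]
For large $n$, $\varrho_{n}\leqslant2$. Now~\eqref{master} follows from Proposition~\ref{prn:risk}.

\emph{Step 4: properties of $\varrho_{n}$.} Let $e^{(m)}\in\mathcal{S}_{m}$ have empirical laws which converge weakly to $G$. Then $G$ has mean zero and variance at most one. So $I(G)\geqslant1$, with equality only if $G=\Phi$. Inserting a fixed $\psi\in C_{c}^{\infty}$ in~\eqref{J} and using~\eqref{fisher}, we get $\liminf J(e^{(m)})\geqslant I(G)$. Hence,
\begin{equation}\label{lsc}
\limsup_{m}h(J(e^{(m)}))\leqslant1/I(G).
\end{equation}
For fixed $F$, almost surely $F_{e}$ converges to the law of $\epsilon_{1}/\sigma$, and $\hat\sigma^{2}\to\sigma^{2}$ in $L^{1}$. Since $h$ is bounded, \eqref{lsc} gives Property~1.

Next, fix $\eta>0$. There is $c_{\eta}\in(0,1)$ such that, for all large $m$, we have $h(J(e))\leqslant1-c_{\eta}$ for every $e\in\mathcal{S}_{m}$ with $\|F_{e}-\Phi\|_{\infty}\geqslant\eta/2$. Otherwise, tightness and~\eqref{lsc} would give a sequence of such $F_{e}$ converging weakly, and hence uniformly, to $\Phi$.

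Let $\dist(F)\geqslant\eta$, and let $E$ be the event that the empirical distribution function of $\epsilon_{1},\dots,\epsilon_{m}$ is within $\eta/2$ of $F$. On $E\cap\{\hat\sigma>0\}$, we have $\|F_{e}-\Phi\|_{\infty}\geqslant\eta/2$. With $\hat F$ the empirical distribution function of $\epsilon_{2},\dots,\epsilon_{m}$,
\[
\E(\hat\sigma^{2}\mathbb{I}_{E^{c}})\leqslant2\E(\epsilon_{1}^{2}\mathbb{I}_{E^{c}})
\leqslant2\sigma^{2}\,\Prob\{\|\hat F-F\|_{\infty}>\eta/2-1/m\}.
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality, this probability tends to zero uniformly in $F$. Thus $\varrho_{n}(F)\leqslant1-c_{\eta}+o(1)$, uniformly over $\dist(F)\geqslant\eta$. Property~2 follows with $\eta_{n}=1/n+\sup\{\dist(F):\varrho_{n}(F)>1\}$, where an empty supremum is zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prn:level}]
Choose $s>0$ and $a$ such that the law of $z_{i}=s\epsilon_{i}+a$ is within Kolmogorov distance $2\eta_{n}$ of $\Phi$. Then $\Lambda(y)\leqslant\Lambda_{0}(z)$, and $z_{i}$ falls in each interval with probability at most $1/M+4\eta_{n}$. Let $u(i)$ be the cube of $x_{i}$, and let $v(z_{i})$ be the interval of $z_{i}$. We have
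\[
e^{\Lambda_{0}(z)}\leqslant\sum_{p}\prod_{i=1}^{n}M\,p_{u(i),v(z_{i})},
\]
where $p$ runs over the possible arrays $(n_{uv}/n_{u})$ for the nonempty cubes. There are at most $(n+1)^{M^{k+1}}$ such arrays. For each of them, the factors in the product are independent, bounded by $M$, and have mean at most $1+4M\eta_{n}$. This proves the first bound. Bounding the $i$th factor by $M$ gives $\E(\epsilon_{i}^{2}e^{\Lambda})\leqslant\sigma^{2}K_{n}$, and the second bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prn:power}]
By the strong law, Hoeffding's inequality and the Borel--Cantelli lemma, almost surely $\|\epsilon\|^{2}/n\to\sigma^{2}$ and
\[
\frac1n\sum_{i=1}^{n}\Big\{\phi(x_{i},\epsilon_{i})-\int\phi(x_{i},\cdot)\,dF\Big\}\to0
\]
for all $\phi$ in a countable dense subset of $C_{c}(\R^{k+1})$. We work on this event. Let $\nu_{n}$ be the empirical law of the $x_{i}$. Every subsequence has a further subsequence along which $\nu_{n}\to\nu$, where $\nu$ has a nonsingular covariance matrix. Along it, the empirical law of $(x_{i},\epsilon_{i}^{(n)})$ tends to $\nu\otimes F$. Further, if $(x,\varepsilon)$ has law $\nu\otimes F$, then
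\begin{equation}\label{indep}
s\varepsilon+a+x'b=0\ \mbox{ almost surely}\quad\Longrightarrow\quad(s,a,b)=0.
\end{equation}

Suppose that $\Lambda(\epsilon^{(n)})\leqslant\lambda n$ along such a subsequence, with $\lambda<\infty$. We show that $\lambda\geqslant D(F)$. Let $z^{(n)}=s_{n}\epsilon^{(n)}+a_{n}\one+\bm{X}b_{n}$ attain the minimum which defines $\Lambda$. Let $\mu_{n}$ be the law on $[-L,L]^{k}\times[0,1]$ whose density with respect to $\nu_{n}\otimes\mathrm{Leb}$ is $Mn_{uv}/n_{u}$ on the product of cube $u$ and $((v-1)/M,v/M]$. Then
\[
\KL(\mu_{n}\,\|\,\nu_{n}\otimes\mathrm{Leb})=\Lambda_{0}(z^{(n)})/n\leqslant\lambda.
\]
The law $\mu_{n}$ and the empirical law of $(x_{i},\Phi(z_{i}^{(n)}))$ give the same mass to each cell, and the diameters of the cells tend to zero. So, along a further subsequence, they have a common weak limit $\mu$. The divergence is jointly lower semicontinuous under weak convergence (Dupuis and Ellis,~1997, Lemma~1.4.3). Hence $\KL(\mu\,\|\,\nu\otimes\mathrm{Leb})\leqslant\lambda$.

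In particular, the second marginal of $\mu$ has no mass at $0$ or $1$, so the empirical laws of $z^{(n)}$ are tight. It follows that $(s_{n},a_{n},b_{n})$ is bounded. Otherwise, dividing $z^{(n)}$ by the norm of this vector and passing to a limit would contradict~\eqref{indep}. Let $(s,a,b)$ be a limit point. Then $\mu$ is the law of $(x,\Phi(s\varepsilon+a+x'b))$, and $s>0$ because the divergence is finite. Therefore,
\[
\lambda\geqslant\int\KL\Big(F\,\Big\|\,\mathcal{N}\big(-(a+x'b)/s,\ s^{-2}\big)\Big)\,\nu(dx)\geqslant D(F).
\]

For the second statement, suppose that $\RSS(\epsilon^{(n)})/n\to0$ along a subsequence. Then the empirical law of the residual vector $\epsilon^{(n)}+a_{n}\one+\bm{X}b_{n}$ tends to the point mass at zero. Dividing by the norm of $(1,a_{n},b_{n})$, which is at least $1$, again contradicts~\eqref{indep}.

Finally, let $\zeta=\epsilon^{(n)}-\epsilon$. Since $H_{ii}\leqslant C/n$, we have $\|\bm{H}\zeta\|^{2}\leqslant\|\zeta\|^{2}\sum_{i:\zeta_{i}\neq0}H_{ii}\leqslant\|\zeta\|^{2}/2$ for large $n$. Hence $\|\bm{H}\zeta\|\leqslant\|(\bm{I}_{n}-\bm{H})\zeta\|$, and
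\[
\|\bm{U}'\epsilon^{(n)}\|\leqslant\|\epsilon\|+\|(\bm{I}_{n}-\bm{H})\zeta\|\leqslant2\|\epsilon\|+\RSS(\epsilon^{(n)})^{1/2}.
\]
The third statement now follows from the second one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prn:converse}]
The assumption of Part~1 implies that $G_{n}$ is bounded and that
\[
G_{n}(\theta)\leqslant p\sigma^{2}-2\E_{\theta,\Phi_{\sigma}}(Z'\bm{Q}g_{n}).
\]
The normal density $f_{\theta}$ of $y$ satisfies $Zf_{\theta}=\sigma^{2}\nabla_{\theta}f_{\theta}$. Multiply the above inequality by $\chi^{2}$, integrate by parts in $\theta$, and use the Cauchy--Schwarz inequality with $\bm{Q}\preceq\bm{I}_{k}$. This gives
\begin{align*}
\int\chi^{2}G_{n}&\leqslant p\sigma^{2}\int\chi^{2}+4\sigma^{2}\int\chi\,(\nabla\chi)'\bm{Q}\,\E_{\theta,\Phi_{\sigma}}(g_{n})\\
&\leqslant p\sigma^{2}\int\chi^{2}+\frac12\int\chi^{2}G_{n}+8\sigma^{4}\int\|\nabla\chi\|^{2},
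\end{align*}
which proves~\eqref{blyth}.

For Part~2, choose $\delta>0$ such that $G_{n}(\theta_{n})\leqslant e^{-n(D(F)+2\delta)}$ for large $n$. For every $x>0$,
\[
\Prob_{\theta_{n},F}(\|g_{n}\|_{Q}>x)\leqslant e^{n(D(F)+\delta)}\frac{G_{n}(\theta_{n})}{x^{2}}
+\Prob_{F}\Big\{\frac1n\sum_{i=1}^{n}\log\frac{dF}{d\Phi_{\sigma}}(\epsilon_{i})>D(F)+\delta\Big\}.
\]
Both terms tend to zero, the second one by the law of large numbers. So $g_{n}\to0$ in probability under $(\theta_{n},F)$. By the Lindeberg central limit theorem, $Z+g_{n}$ converges in law to $\mathcal{N}_{k}(0,\sigma^{2}\bm{I}_{k})$. Along any subsequence on which $\bm{Q}$ converges, Fatou's lemma gives $\liminf\E\|Z+g_{n}\|_{Q}^{2}\geqslant\sigma^{2}$, since $\mathrm{trace}(\bm{Q})=1$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prn:stein}]
The matrix of the linear system for $\gamma$ differs from $\bm{I}_{n}$ by a matrix whose $i$th absolute row sum is at most $3H_{ii}\leqslant C/n$. So, for large $n$, $\gamma$ is well defined and $|\gamma_{i}-1|\leqslant C/n$. We have $(n-1)S=\epsilon'\bm{B}\epsilon$, where $\bm{B}=(\bm{I}_{n}-\bm{H})\,\mathrm{diag}(\gamma)\,(\bm{I}_{n}-\bm{H})$ has unit diagonal and $\bm{B}\one=0$.

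First, let $\epsilon=e_{\pi}$ with $e\in\mathcal{S}_{n}$. Fix $l$. The moment $\E(\epsilon_{i}\epsilon_{j}\epsilon_{l})$ depends only on which indices coincide. The sums of $B_{ij}$ over the four patterns
\[
i=j=l;\qquad i=j\neq l;\qquad\mbox{exactly one of $i,j$ equals $l$};\qquad i,j,l\mbox{ distinct}
\]
are $1$, $n-1$, $-2$ and $2-n$. Hence $\E(S\epsilon_{l})$ does not depend on $l$, and $\E(SZ)=0$ because $\bm{U}'\one=0$. Let $Y=1+\|Z\|^{2}$. By~\eqref{permcov}, Proposition~\ref{prn:perm} and $\|r\|^{2}=n-1-\|Z\|^{2}$,
\[
\E(ZZ')=\bm{I}_{k},\qquad\E(Y^{2})\leqslant C,\qquad Y\leqslant n,\qquad0\leqslant S\leqslant2,\qquad|S-1|\leqslant CY/n.
\]

Write $\mu=\bm{P}\theta$, $z=\bm{P}Z$, $x=\mu+z$, $b=nS+\|x\|^{2}$ and $b_{0}=n+\|\mu\|^{2}$. Let $f=Sx/b$, with $f=0$ if $S=0$. Then $\|f\|\leqslant n^{-1/2}$, and $\delta=b-b_{0}$ satisfies $|\delta-2\mu'z|\leqslant CY$. Using $b_{0}f=Sx-\delta f$ twice, we get
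\[
b_{0}\,\E(z'f)=\E(Sz'x)-\E(\delta Sz'x)/b_{0}+\E(\delta^{2}z'f)/b_{0}.
\]
The three terms satisfy
\begin{align*}
\E(Sz'x)&=\E(S\|z\|^{2})\geqslant q-C/n,\\
\E(\delta Sz'x)/b_{0}&\leqslant\big[2\E\{S(\mu'z)^{2}\}+C\,\E(\|\mu\|Y^{3/2}+Y^{2})\big]/b_{0}\leqslant2+Cn^{-1/2},\\
|\E(\delta^{2}z'f)|/b_{0}&\leqslant Cn^{-1/2}\,\E(\|\mu\|^{2}Y^{3/2}+Y^{5/2})/b_{0}\leqslant Cn^{-1/2}.
\end{align*}
Since $q\geqslant3$, we get $b_{0}\E(z'f)\geqslant1/2$ for large $n$. Further, $b_{0}\leqslant3n+2\|x\|^{2}$, and $\|f\|^{2}\leqslant S^{2}/b$ when $S>0$. Hence $b_{0}\|f\|^{2}\leqslant\max(3S,2S^{2})\leqslant8$. With $\lambda=\lambda_{\min}(\bm{Q})$, and since $Z'f=z'f$,
\[
\E\|\hat\theta^{JS}-\theta\|_{Q}^{2}-\E\|Z\|_{Q}^{2}\leqslant-\frac{\lambda}{8}\E(z'f)+\frac{\lambda}{256}\E\|f\|^{2}\leqslant-\frac{\lambda}{32\,b_{0}}.
\]

For i.i.d.\ errors, condition on $(\bar\epsilon,\hat\sigma,e)$. By scale equivariance, the conditional difference of risks is at most $-(\lambda/32)\,\hat\sigma^{4}/(n\hat\sigma^{2}+\|\mu\|^{2})$, where both sides are zero if $\hat\sigma=0$. The function $v\mapsto v^{2}/(nv+\|\mu\|^{2})$ is convex on $[0,\infty)$, and $\E(\hat\sigma^{2})=\sigma^{2}$. Jensen's inequality completes the proof.
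\end{proof}

\end{document}
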